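# How Sparse Must Routing Be? The Minimax Cost of Recovering Nonparametric Experts in Mixture of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the number $K$ of active experts affects expert recovery in a Gaussian mixture of experts whose experts are arbitrary $s$-Hölder functions of $d$ variables. No separation is assumed. Put $D=d/s$, and let $\varepsilon^{-\Gamma}$ be the sample size needed to locate the active experts to mean Hausdorff accuracy $\varepsilon$. We prove, with universal constants, that
$$\Gamma\asymp(1+D)\Bigl(1+\frac{K}{\log^2(2+D)}\Bigr).$$
As $D\to\infty$, the exponent matches that of a single regression function, $\Gamma\sim D$, if and only if $K=o(\log^2D)$. When $d<2s$ or $K=2$, the minimax risk has exact order $n^{-s/((4K-2)s+d)}$. This formula fails in high dimension. For fixed $K$, the excess $\Gamma-D$ becomes of order $2^K$, and it converges to $3\cdot2^{K-1}$ when the gate weights are unrestricted. The softmax lower bounds hold for every router with distinct logits, even a known one. They arise because small, rapid oscillations of some experts can conceal the positions of others.

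## 1 Introduction

A sparse mixture of experts (MoE) stores $k$ prediction rules and evaluates $K$ of them at each input. The choice of $K$ fixes the computational cost. Its statistical effect depends on the target. For prediction with parametric experts, sparsity does not improve the worst-case sample complexity [4]. For recovery of the experts, Nguyen, Le, Rinaldo and Ho [9] obtain upper bounds with the factor $\Delta_{\rm sep}^{-(2K-2)}$, where $\Delta_{\rm sep}$ is the minimum distance between experts.

**From parametric to nonparametric experts.** The bounds of [9] concern finite-dimensional analytic families. They use separation, anti-concentration and restriction inequalities, which carry information from a favorable set of inputs to the rest of a routing region. That paper leaves lower bounds and more flexible experts open. For flexible experts no such transfer is available, and the mixture must be resolved locally. We study the minimax cost of doing so.

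**Problem setup.** Fix $2\le K\le k$. We observe $n$ independent copies of $(X,Y)$, where $X\sim P_X=\mathrm{Unif}(\mathcal X)$, $\mathcal X=[-1,1]^d$, and $Y$ has conditional density
$$p_G(y\mid x)=\sum_{j\in S_G(x)}\pi_j(x)\,\phi\bigl(y-h_j(x)\bigr),\qquad \pi_j(x)=\frac{e^{\ell_j(x)}}{\sum_{i\in S_G(x)}e^{\ell_i(x)}}.\tag{1.1}$$
Here $\phi$ is the standard normal density and $\ell_j(x)=\beta_{1j}^\top x+\beta_{0j}$. The set $S_G(x)$ indexes the $K$ largest scores $\beta_{1j}^\top x$, with a fixed rule for ties. Dense MoE is the case $K=k$. This is the model of [9], except that each $h_j$ ranges over a Hölder ball $\mathcal H^s(L)$.

The target is the set of active expert values, $\mathcal A_G(x)=\{h_j(x):j\in S_G(x)\}$. With $d_{\rm H}$ the Hausdorff distance, the minimax risk over a class $\mathcal G$ is
$$\mathcal R_n(\mathcal G)=\inf_{\widehat{\mathcal A}}\sup_{G\in\mathcal G}\ \mathbb E_G\int d_{\rm H}\bigl(\widehat{\mathcal A}(x),\mathcal A_G(x)\bigr)\,dP_X(x).\tag{1.2}$$
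The infimum is over measurable estimators returning $K$ values at each input. We use sets because global labels need not be identifiable: two equally weighted experts that agree on a slab can be exchanged on one side of it. The loss in (1.2) is at most the regionwise matched $L^1$ error of [9], so our lower bounds also apply to that error.

We summarize the risk by the exponent $\Gamma$ in $\mathcal R_n\approx n^{-1/\Gamma}$. Formally, $a\le\Gamma\le b$ means that all limit points of $\log n/\log(1/\mathcal R_n)$ lie in $[a,b]$. Throughout, $D=d/s$.

**Why the oscillation of experts matters.** One Hölder regression function has exponent $D+2$ [12]. A $K$-component Gaussian location mixture has exponent $4K-2$ [5, 16]. One might expect $\Gamma=D+4K-2$, since there are $\varepsilon^{-D}$ cells and each needs $\varepsilon^{-(4K-2)}$ observations. However, the observations in a cell do not come from a $K$-atomic mixing law. Each expert varies over the cell and produces a narrow cluster. The unknown shape of a distant cluster can cancel the small moment differences that identify nearby experts.

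> **Question:** *How many experts can be active before recovering them becomes substantially harder than ordinary regression?*

### 1.1 Related literature

**Estimation in MoE.** Parameter rates for a fixed Top-$K$ model appear in [7], and prediction bounds in [4]. The closest work is [9], from which we take the model and the question of how functional recovery depends on $K$. These papers treat finitely parametrized experts.

**Finite mixtures and moment problems.** The rate $n^{-1/(4K-2)}$ is due to Heinrich and Kahn [5]. Wu and Yang [16] obtain it by moment comparison. Separation-dependent bounds are given in [8] and, for super-resolution, in [2]. Test polynomials that vanish at selected atoms are used in [9, 16], and our Lemma 3.1 is a variant of that device. Lemmas 3.3 and 3.4 address a different situation, in which the polynomial must be chosen before the atoms are perturbed.

**Nonparametric regression.** Consistency and fixed-model asymptotics for mixtures of regression curves are known under conditions that keep the curves distinguishable [1, 6]. We know of no earlier minimax rate that is uniform over colliding Hölder experts. Using a randomly oscillating mean with matched moments to conceal another feature is an idea from variance function estimation [11, 15]. We apply it to many experts placed at different scales.

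### 1.2 Contributions and main findings

**(i) The exponent is determined up to universal constants.** For all $K\ge2$, $d\ge1$ and $s>0$,
$$\Gamma\asymp(1+D)\bigl(1+K/\log^2(2+D)\bigr).$$
Moreover, $\Gamma/D\to1$ as $D\to\infty$ exactly when $K=o(\log^2D)$. Above this threshold, the exponent of ordinary regression is multiplied by a factor of order $K/\log^2D$ (Theorem 6.3). The total number of experts does not enter these bounds.

**(ii) The rate is exact for smooth experts and for Top-2.** If $d<2s$ or $K=2$, then $\mathcal R_n\asymp n^{-s/((4K-2)s+d)}$, with no logarithmic factor (Theorem 6.1). For $d<2s$, each additional active expert therefore makes the minimax rate strictly worse.

**(iii) In high dimension the cost of active experts is exponential.** For fixed $K$ and $D\to\infty$, the excess $\Gamma-D$ lies asymptotically between $2^K+2$ and $3\cdot2^{K-1}$. The upper value is the exact limit for unrestricted gate weights (Theorem 6.2).

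**Table 1.** Sample complexity $\varepsilon^{-\Gamma}$. Limits in $D$ are taken after $n\to\infty$.

| Setting | Exponent $\Gamma$ | Result |
|---|---|---|
| $D<2$ or $K=2$ | $D+4K-2$ | Theorem 6.1 |
| $K$ fixed, $D\to\infty$ | $D+\Theta(2^K)$ | Theorem 6.2 |
| The same, unrestricted weights | $D+3\cdot2^{K-1}+o(1)$ | Theorem 6.2 |
| $K\ll\log^2D$ | $(1+o(1))D$ | Theorem 6.3 |
| $K\gg\log^2D\to\infty$ | between $\frac12-o(1)$ and $1+o(1)$ times $KD/\log^2D$ | Theorem 6.3 |

**Organization.** Section 2 fixes notation and assumptions. Section 3 gives scalar inverse bounds, and Section 4 converts them into rates. Section 5 states the lower bound. Section 6 derives the minimax exponents, and Section 7 lists what remains open. The proofs are in Appendices A–D.

## 2 Notation and Universal Assumptions

### 2.1 Notation

Let $r_s=\lceil s\rceil-1$. The ball $\mathcal H^s(L)$ consists of functions on $\mathcal X$ whose derivatives of order at most $r_s$ are bounded by $L$, and whose derivatives of order $r_s$ are $(s-r_s)$-Hölder with constant $L$. Put $M=L+1$. For $u,v\in\mathbb R^K$, we write $d_{\rm H}(u,v)$ for the Hausdorff distance between their sets of coordinates.

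With $\mathrm{He}_r$ the monic Hermite polynomial, the conditional moments are
$$m_{r,G}(x):=\sum_{j\in S_G(x)}\pi_j(x)h_j(x)^r=\mathbb E_G[\mathrm{He}_r(Y)\mid X=x].$$
Constants may depend on the model class and on fixed auxiliary parameters, unless they are called universal. They never depend on $n$ or on the scales $w,\delta$ introduced below.

We use two groups of standard facts.

**(F1)** [13, Chapters 2, 5, 6] A set defined by a first-order formula in real polynomial inequalities is semialgebraic. A semialgebraic subset of $\mathbb R^a\times\mathbb R^b$ has a semialgebraic selection over its projection to $\mathbb R^a$, and its fibers form a VC class.

**(F2)** [14, Theorems 2.6.7, 2.7.1, 2.14.1] A bounded VC-subgraph class has polynomial $L^2(Q)$ covering numbers, uniformly in $Q$. Also, $\log N(\epsilon,\mathcal H^s(L),\|\cdot\|_\infty)\lesssim\epsilon^{-d/s}$. For a class $\mathcal F$ with envelope $\bar f$,
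$$\mathbb E\sup_{f\in\mathcal F}|P_nf-Pf|\lesssim \frac{\|\bar f\|_{L^2(P)}}{\sqrt n}\ \sup_Q\int_0^1\sqrt{1+\log N\bigl(\epsilon\|\bar f\|_{L^2(Q)},\mathcal F,L^2(Q)\bigr)}\,d\epsilon .$$
The last factor is the uniform entropy integral.

### 2.2 Universal assumptions

**Assumption 2.1 (Experts).** The experts range over $\mathcal H^s(L)$, where $s,L>0$.

**Assumption 2.2 (Routers).** The router parameters range over a bounded set $\mathcal B$. At least one router in $\mathcal B$ has pairwise distinct affine functions $\ell_1,\dots,\ell_k$.

The set $\mathcal B$ may be a single point, in which case the router is known. Distinctness is used only for lower bounds.

Let $\mathcal G$ be the resulting class of models (1.1). Choose $p_0>0$ such that all active softmax weights are at least $2p_0$. Let $\mathcal G^+\supset\mathcal G$ be the class with the same experts and active sets, but with arbitrary measurable active weights that are at least $p_0$ and sum to one.

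## 3 Inverse Bounds for Perturbed Mixtures

On a small cube, each expert is within some distance $\delta$ of a polynomial. We therefore need inverse bounds that tolerate perturbation of the atoms. A **$\delta$-perturbation** of $u\in[-M,M]^K$ is a probability measure with $K$ labelled atoms $u_j'$, each of mass at least $p_0$, such that $|u_j'-u_j|\le\delta$.

Throughout this section, $u,v\in[-M,M]^K$ satisfy $d_{\rm H}(u,v)\ge w>0$, and $\mu,\nu$ are $\delta$-perturbations of $u,v$. Constants do not depend on $u,v$. The three lemmas are proved in Appendix A.

### 3.1 Test polynomials that follow the atoms

**Lemma 3.1 (Zeros at the perturbed atoms).** There is $c>0$ with the following property. One can choose a nonempty $I\subseteq\{1,\dots,2K\}$ and a sign, depending only on $(u,v,w)$, such that for $\delta\le cw$ and all $\mu,\nu$ with labelled atoms $z_1,\dots,z_{2K}$,
$$\pm\int\prod_{i\notin I}(z-z_i)\,d(\mu-\nu)(z)\ge cw^{2K-1}.$$

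This gives the classical exponent $2K-1$. However, the polynomial depends on the exact expert values, so its coefficients form an infinite-dimensional class. We use it when $d<2s$.

### 3.2 Test polynomials chosen before the perturbation

**Definition 3.2 (Separator).** A $(\delta,\eta)$-separator for $(u,v)$ is a polynomial $\psi$ with coefficients in $[-1,1]$ such that $\int\psi\,d(\mu-\nu)\ge\eta$ for all $\delta$-perturbations $\mu,\nu$.

**Lemma 3.3 (Perturbations comparable to the error).** Let $R_K=3\cdot2^{K-2}$. For some $c>0$, there is a $(cw,cw^{R_K})$-separator of degree at most $R_K$.

The degree doubles with each distant cluster, because the zero placed there must offset the growth of all nearer factors. Smaller perturbations allow smaller multiplicities.

**Lemma 3.4 (Polynomially smaller perturbations).** Fix $\lambda>0$ and put
$$\kappa=\sqrt{K\log(1+1/\lambda)},\qquad N_\lambda=3(1+\lambda)(1+\kappa)e^\kappa-1.$$
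For some $c>0$ and all $w\le c$, there is a $(w^{1+\lambda},cw^{N_\lambda})$-separator of degree at most $3\cdot2^K$.

## 4 From Inverse Bounds to Statistical Rates

Partition $\mathcal X$ into congruent cubes $Q$ of side $H$. Given a class $\mathcal F$ of test functions, let $\widehat G$ minimize, to within $1/n$, the local moment criterion
$$Z_n(G)=\sum_Q\sum_{r=0}^{3\cdot2^K}\sup_{f\in\mathcal F}\Bigl|\frac1n\sum_{a:X_a\in Q}f(X_a)\mathrm{He}_r(Y_a)-\int_Qf\,m_{r,G}\,dP_X\Bigr|.\tag{4.1}$$

**Theorem 4.1 (Upper bounds).** For suitable $H$ and $\mathcal F$, the estimator $\mathcal A_{\widehat G}$ has risk $O(n^{-1/\gamma})$ uniformly over $\mathcal G^+$ in each of the following cases:

(i) $\gamma=D+4K-2$, provided $d<2s$;

(ii) $\gamma=D+3\cdot2^{K-1}$;

(iii) $\displaystyle\gamma=\frac{D+6(1+\kappa)e^\kappa}{1-e^{-\kappa^2/K}}$, for any $\kappa>0$.

Appendix B specifies $H$ and $\mathcal F$ and proves the theorem. The router may be unknown, the experts may coincide, and routing regions may be arbitrarily small. Part (iii) uses cubes much smaller than approximation alone would require. Each cube then holds fewer observations, but its clusters are narrower.

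## 5 Lower Bounds from Oscillating Experts

The hard instances have $m$ core experts within distance $w$ of zero. Each remaining active expert $i$ lies near $w^{1-t_i}$ and oscillates with amplitude $w^{1+\lambda}$. We adjust the distribution of its oscillation to cancel $e_i$ further moments.

**Definition 5.1 (Admissible scheme).** A scheme consists of $m\in\{2,\dots,K\}$, $\lambda>0$, numbers $0<t_{m+1}<\dots<t_K<1$ and integers $e_{m+1},\dots,e_K\ge0$. Its profile is
$$F(t)=(2m-1)t+\sum_{i>m}e_i(t-t_i)_+ .$$
The scheme is **admissible** if $e_i(\lambda+t_i)<F(t_i)$ for all $i>m$. It is **weakly admissible** if $(e_i-1)(\lambda+t_i)<F(t_i)$ for all $i>m$.

**Theorem 5.2 (Lower bound).** Put $\gamma=D+\min\{2F(1),\lambda D/2\}$. An admissible scheme gives $\mathcal R_n(\mathcal G)\gtrsim n^{-1/\gamma}$. A weakly admissible scheme gives $\mathcal R_n(\mathcal G^+)\gtrsim n^{-1/\gamma}$.

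The construction is in Appendix C. The difference left to conceal at scale $w^{1-t}$ has relative size $w^{F(t)}$. Each cancellation reduces it, which lets the next expert cancel more moments.

For example, take $K=8$, $m=7$, $\lambda=1.02$, $t_8=0.46$ and $e_8=4$. This scheme is admissible and has $F(1)=15.16$. Hence the exponent $D+4K-2$ is unattainable for Top-8 routing once $D\ge60$.

## 6 Minimax Exponents for Dense and Sparse MoE

The following theorems combine Sections 4 and 5, and are proved in Appendix D. Unless a class is named, each statement holds for both $\mathcal G$ and $\mathcal G^+$.

**Theorem 6.1 (Exact rate).** For all $K,d,s$, we have $\mathcal R_n\gtrsim n^{-s/((4K-2)s+d)}$. If $d<2s$ or $K=2$, then
$$\mathcal R_n\asymp n^{-s/((4K-2)s+d)}.$$

Inserting the regression rate $n^{-1/(D+2)}$ into the usual mixture inverse bound would suggest the larger exponent $(2K-1)(D+2)$. In this regime, the costs of dimension and of mixing add instead.

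**Theorem 6.2 (Fixed active count).** There is $C_K$, depending only on $K$, such that for all $D$,
$$2^K+2-\frac{C_K}D\le\Gamma(\mathcal G)-D\le3\cdot2^{K-1},$$
$$3\cdot2^{K-1}-\frac{C_K}D\le\Gamma(\mathcal G^+)-D\le3\cdot2^{K-1}.$$

The doubling in Lemma 3.3 is therefore a property of the statistical problem, which no estimator can avoid.

**Theorem 6.3 (All active counts and dimensions).**

(i) There are universal constants $c,C>0$ such that, for all $K\ge2$, $d\ge1$ and $s>0$,
$$c(1+D)\Bigl(1+\frac K{\log^2(2+D)}\Bigr)\le\Gamma\le C(1+D)\Bigl(1+\frac K{\log^2(2+D)}\Bigr).$$

(ii) Put $\Lambda=\bigl(e^{(\log D)^2/K}-1\bigr)^{-1}$. As $D\to\infty$, uniformly in $K$,
$$(1-o(1))\,D\,(1+\Lambda/2)\le\Gamma\le(1+o(1))\,D\,(1+\Lambda).$$

(iii) Along any sequence with $D\to\infty$, we have $\Gamma/D\to1$ if and only if $K/\log^2D\to0$.

The threshold comes from a balance. Reducing the oscillation within a cell to $w^{1+\lambda}$ adds $\lambda D$ to the exponent. The remaining mixture problem adds roughly $\exp\sqrt{K\log(1+1/\lambda)}$. The latter falls below $D$ at $\lambda\approx\Lambda$.

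## 7 Discussion

For nonparametric experts, sparse routing improves the minimax rate of recovering the active experts, and the improvement persists when the router is known. A dense model with $k\gg\log^2D$ experts has exponent of order $kD/\log^2D$. Activating only $o(\log^2D)$ of them reduces it to $(1+o(1))D$. As in [9], the sparse target is each expert where it is active. Hölder experts are not identifiable elsewhere.

The exact exponent for $K\ge3$ and $d\ge2s$ remains open. In particular, we have not closed the gap between $\Lambda/2$ and $\Lambda$ in Theorem 6.3, or the gap between $2^K+2$ and $3\cdot2^{K-1}$ for softmax weights. Our results concern exponents in $n$, and the multiplicative constants depend on the architecture. The estimator uses knowledge of $s$ and is not claimed to be computationally efficient.

## Appendix A. Proofs for Results in Section 3

We first group the $2K$ labelled coordinates of $u,v$. Fix $J\ge4$. There are fewer than $2K^2$ pairwise distances. Hence, for some $r=J^{-i}w$ with $1\le i\le2K^2$, none lies in $(r,Jr)$. The points split into clusters of diameter at most $r$, at mutual distance at least $Jr$.

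Call a cluster *mixed* if it contains coordinates of both vectors, and *pure* otherwise. A point attaining $d_{\rm H}(u,v)$ lies in a pure cluster, since $r<w$. In the next two proofs we take $c\le J^{-2K^2}$, so that $\delta\le r$.

### A.1 Proof of Lemma 3.1

Take $J=4$ and let $I$ be a pure cluster. The polynomial vanishes at every atom outside $I$. On the atoms in $I$, each factor has modulus at least $2r$ and a constant sign determined by $(u,v)$. These atoms all belong to one of the two measures. With the correct sign, the integral is at least $p_0(2r)^{2K-|I|}\gtrsim w^{2K-1}$, because $w\le2M$. ∎

### A.2 Proof of Lemma 3.3

**Step 1: Construction.** Choose a representative point in each cluster. Let $q$ be the number of mixed clusters and put $N=2(K-q)-1$. Then $q\le K-1$, and there are at most $N+1$ pure clusters.

Fix a pure representative $z_0$. Order the mixed representatives $c_1,\dots,c_q$ by increasing $\rho_i=|c_i-z_0|$. Start from $\prod_i(z-c_i)^{e_i}$ with $e_i=2^{i-1}N$.

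A simple zero at the midpoint of two consecutive pure representatives changes the relative sign of that consecutive pair only. After inserting at most $N$ such zeros and choosing an overall sign, we obtain a polynomial $\psi$ that is positive at the pure representatives of $u$ and negative at those of $v$. Since $(2j-1)2^{-j}\le3/4$ for integers $j\ge1$,
$$\deg\psi\le2^qN\le3\cdot2^{K-2}=R_K.$$

**Step 2: Pure clusters.** Every perturbed atom is within $2r$ of its representative. Every zero of $\psi$ is at least $Jr/2$ from each pure representative. For large $J$, on each pure cluster $\psi$ therefore keeps its sign and at least half of its modulus at the representative. Pure clusters contribute at least $p_0|\psi(z_0)|/2$ to $\int\psi\,d(\mu-\nu)$.

**Step 3: Mixed clusters.** Let $|z-c_i|\le2r$. For any zero $y$ of $\psi$,
$$\frac{|z-y|}{|z_0-y|}\le1+\frac{2\rho_i}{|z_0-y|}.$$
This is at most $3$ for $y=c_l$ with $l>i$. For the midpoints and for $c_l$ with $l<i$, it is at most $5\rho_i/(Jr)$. These latter zeros have total multiplicity at most $N+\sum_{l<i}e_l=e_i$. Thus, for $J\ge10$,
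$$\frac{|\psi(z)|}{|\psi(z_0)|}\le3^{R_K}\Bigl(\frac{2r}{\rho_i}\Bigr)^{e_i}\Bigl(\frac{5\rho_i}{Jr}\Bigr)^{e_i}\le\frac{10\cdot3^{R_K}}J.$$
For $J$ large in terms of $K$ and $p_0$, we get $\int\psi\,d(\mu-\nu)\ge p_0|\psi(z_0)|/4\gtrsim w^{R_K}$. All zeros lie in $[-M,M]$, so division by a constant normalizes the coefficients. ∎

### A.3 Proof of Lemma 3.4

**Step 1: Construction.** By symmetry, assume some coordinate $z_0$ of $u$ has $\rho_i:=|v_i-z_0|\ge w$ for all $i$. Order the $\rho_i$ increasingly and define $t_i\in[0,1]$ by $\min\{\rho_i,1\}=w^{1-t_i}$.

In this proof, put $F(t)=\sum_le_l(t-t_l)_+$, where $e_i$ is the least even integer satisfying
$$e_i\ge1+F(t_i)/(\lambda+t_i).$$
This defines the $e_i$ recursively, since $F(t_i)$ involves only $l<i$. We have $e_i\le3+\sum_{l<i}e_l$, so $\sum_ie_i\le3\cdot2^K$. Set
$$\psi(z)=\prod_{i=1}^K\Bigl(\frac{z-v_i}{z_0-v_i}\Bigr)^{e_i}\ge0.$$

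Let $\delta=w^{1+\lambda}$ with $w$ small. If $|z-z_0|\le\delta$, then $\psi(z)\ge1/2$. If $|z-v_i|\le\delta$, then
$$\psi(z)\lesssim(\delta/\rho_i)^{e_i}\prod_{l<i}(\rho_i/\rho_l)^{e_l}\lesssim w^{e_i(\lambda+t_i)-F(t_i)}\le w^\lambda.$$
Hence $\int\psi\,d(\mu-\nu)\ge p_0/4$. The coefficients of $\psi$ are $O(w^{-F(1)})$. It remains to prove $F(1)\le N_\lambda$.

**Step 2: Growth of the profile.** Put $A=3+F(t)/(\lambda+t)$ and $B=3+F'(t)$. Use the variable $\tau=\log(1+t/\lambda)\in[0,\kappa^2/K]$. Initially $A=B=3$. Between the points $t_i$, the slope $B$ is constant and $dA/d\tau=B-A$. At $t_i$, it increases by $e_i\le A$.

Let $g=K/\kappa$ and $E=B^2+g^2A^2$. Between jumps, $dE/d\tau\le2g^2AB\le gE$. The function $\theta\mapsto(B+\theta A)^2+g^2A^2$ has logarithmic derivative at most $1/g$, so each of the $K$ jumps multiplies $E$ by at most $e^{1/g}$. At $t=1$,
$$g^2A^2\le E\le9(1+g^2)e^{2\kappa}.$$
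Thus $A\le3(1+\kappa)e^\kappa$, and $F(1)+1\le(1+\lambda)A\le N_\lambda+1$. ∎

## Appendix B. Proof of Theorem 4.1

Fix $G,G'\in\mathcal G^+$. On each cube, replace every expert by its Taylor polynomial of degree $r_s$. The error is at most $\delta=C_0H^s\le1$. Let $u(x),v(x)\in[-M,M]^K$ list the active Taylor polynomials of the two models. Their conditional mixing measures are $\delta$-perturbations of $u(x)$ and $v(x)$. Also,
$$d_{\rm H}(\mathcal A_G(x),\mathcal A_{G'}(x))\le d_{\rm H}(u(x),v(x))+2\delta.\tag{B.1}$$

**Step 1: Test classes.** Being a $(\delta,\eta)$-separator of degree at most $3\cdot2^K$ is a first-order condition. By (F1), there is a semialgebraic map $\Psi(u,v,\delta,\eta)$ that returns such a separator when one exists, and zero otherwise.

For parts (ii) and (iii), let $\mathcal F$ consist of the coefficients of $x\mapsto\Psi(u(x),v(x),\delta,\eta)$. Here we let the two affine routers, the $2k$ polynomials of degree at most $r_s$, and $\delta,\eta>0$ vary freely. This is a bounded semialgebraic family, hence a VC-subgraph class.

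For part (i), select the first pair $(I,\pm)$, in a fixed ordering, that satisfies Lemma 3.1. Use the zero polynomial when $d_{\rm H}(u,v)<w$. This rule is semialgebraic in $(u,v,w)$. On a set $A$ where the selection and both active sets are fixed, each coefficient is, up to sign, an elementary symmetric polynomial in the actual experts. It thus belongs to $\mathcal H^s(C_1)$ for a fixed $C_1$.

Accordingly, let $\mathcal F$ consist of sums of a bounded number of terms $\mathbf 1_Ag$, with $g\in\mathcal H^s(C_1)$ and $A$ in this semialgebraic family.

In both cases $\mathcal F$ is bounded and does not depend on $n$. By (F2), its uniform entropy integral is finite. For part (i), this uses $d<2s$.

**Step 2: Stochastic error.** Let $G_*$ be the true model. Multiplying a class and its envelope by the fixed function $\mathbf 1_Q(x)\mathrm{He}_r(y)$ does not increase the uniform entropy integral. Hence (F2) gives
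$$\mathbb EZ_n(G_*)\lesssim\sum_Q\sqrt{P_X(Q)/n}\lesssim(n\delta^D)^{-1/2}.$$
Define
$$T(G,G')=\sum_Q\sum_r\sup_{f\in\mathcal F}\Bigl|\int_Qf\,(m_{r,G}-m_{r,G'})\,dP_X\Bigr|.$$
The triangle inequality gives $T(\widehat G,G_*)\le2Z_n(G_*)+1/n$, so
$$\mathbb E\,T(\widehat G,G_*)\lesssim(n\delta^D)^{-1/2}.\tag{B.2}$$

The suprema are over Borel-parametrized classes and are measurable after completion. The criterion is Lipschitz in the $L^1$ distance between moment functions. We may therefore select $\widehat G$ measurably from a countable subclass that is dense for this distance.

**Step 3: Parts (i) and (ii).** Let $N=2K-1$ or $N=R_K$, respectively. For $w\ge\delta/c$, integrate the selected polynomial against the difference of the conditional mixing measures. In part (ii), use the margin $\eta=cw^N$. The result is nonnegative at every $x$. By Lemma 3.1 or 3.3, it is at least $cw^N$ wherever $d_{\rm H}(u(x),v(x))\ge w$. Therefore
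$$cw^NP_X\{d_{\rm H}(u,v)\ge w\}\le T(G,G').\tag{B.3}$$
Since $N>1$, integrating over $w$ and using (B.1) bounds the loss by $C(\delta+\delta^{1-N}T)$. Choose $\delta\asymp n^{-1/(D+2N)}$. By (B.2), the risk is $O(\delta)$.

**Step 4: Part (iii).** Given $\kappa$, put $1+\lambda=(1-e^{-\kappa^2/K})^{-1}$ and define $w$ by $\delta=w^{1+\lambda}$. Lemma 3.4 gives (B.3) at this $w$, with $N=N_\lambda$. The loss is thus at most $C(w+w^{-N_\lambda}T)$.

Choose $w\asymp n^{-1/\gamma}$ with $\gamma=(1+\lambda)D+2(N_\lambda+1)$, which is the stated exponent. By (B.2), the risk is $O(w)$. ∎

## Appendix C. Proof of Theorem 5.2

### C.1 Moment matching with prescribed weights

The two hypotheses must use the same router, so we need moment matching with fixed weights. The argument adapts the classical variational treatment of polynomials of least $L^1$ norm.

**Lemma C.1.** Suppose $0<p_1<p_j$ for $2\le j\le m$. There are points
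$$-1=a_1<b_2<a_2<\dots<b_m<a_m<b_1=1$$
such that $\sum_jp_ja_j^r=\sum_jp_jb_j^r$ for $0\le r\le2m-2$.

*Proof.* For weakly ordered knots $b_2\le a_2\le\dots\le a_m$ in $[-1,1]$, put
$$f=p_1-\sum_{j\ge2}p_j\mathbf 1_{(b_j,a_j)},\qquad P(z)=\prod_{j\ge2}(z-a_j)(z-b_j).$$
These functions have the same sign almost everywhere, and $|f|$ is bounded away from zero. Choose knots minimizing the continuous quantity $\int_{-1}^1fP$.

Suppose several knots coincide at an interior point $z_0$. Move the outer two to $z_0\pm\epsilon$. Outside that interval, $f$ is unchanged and $P$ is multiplied by $1-\epsilon^2/(z-z_0)^2$. This saves at least $c\epsilon^2$, while the interval costs $O(\epsilon^3)$. Similarly, if some knots lie at an endpoint, moving the innermost one inward saves at least $c\epsilon$ and costs $O(\epsilon^2)$. The minimizing knots are therefore distinct and interior.

Differentiate with respect to a knot $y$. The boundary term vanishes because $P(y)=0$, so $\int f(z)P(z)/(z-y)\,dz=0$. These $2m-2$ quotients span the polynomials of degree at most $2m-3$. The lemma follows from $\int fg=\sum_jp_j\int_{a_j}^{b_j}g$. ∎

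### C.2 Softmax weights

Fix a router with distinct logits. Choose an interior point $x_0$ at which the logits differ and near which the active set is constant. Label the active experts $1,\dots,K$, with $\pi_1(x_0)$ the smallest weight, and put $p_j=\pi_j(x_0)$.

Let $w\to0$, $\delta=w^{1+\lambda}$ and $\rho_i=w^{1-t_i}$. For $i>m$ and $1\le a\le e_i$, introduce the node
$$z_{ia}=\rho_i+\delta a/e_i .$$
Let $\omega(z)=\prod_{i,a}(z-z_{ia})$. The coefficients of $y\mapsto\omega(wy)/\omega(0)$ converge to those of the constant $1$. Below, $\|g\|$ is the $C^N[-1,1]$ norm for a sufficiently large fixed $N$.

**Step 1: The core.** For $x$ near $x_0$ and $\xi\in[0,1]$, keep $a_1=-1$ and $b_1=1$, and solve
$$\sum_{j\le m}\pi_j(x)\int_{a_j}^{b_j}y^r\,\frac{\omega(w\xi y)}{\omega(0)}\,dy=0,\qquad0\le r\le2m-3,\tag{C.1}$$
for the other $2m-2$ points.

With weights $p_j$ and the polynomial ratio replaced by $1$, Lemma C.1 provides a solution. Its Jacobian is a Vandermonde matrix times an invertible diagonal matrix. Apply the implicit function theorem, with the weights and polynomial coefficients as parameters.

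This gives a fixed cube $Q_0$ around $x_0$ and, for small $w$, smooth solutions $a_j(x,\xi),b_j(x,\xi)\in[-1,1]$. Each of their derivatives is bounded uniformly in $w$. Moreover, $b_j\ge-1+c_0$ for all $j$ and a fixed $c_0\in(0,1)$.

Define
$$\mathcal I(g)=\sum_{j\le m}\pi_j(x)\int_{w\xi a_j}^{w\xi b_j}g(z)\,dz .$$
Moving the core atoms from $w\xi a_j$ to $w\xi b_j$ changes the integral of $\psi$ by $\mathcal I(\psi')$. By (C.1), $\mathcal I$ annihilates $\omega(z)z^r$ for $r\le2m-3$.

**Step 2: Transfer to the nodes.** Let
$$L_{ia}(z)=\frac{\omega(z)}{(z-z_{ia})\,\omega'(z_{ia})},\qquad c_{ia}=\mathcal I(L_{ia}).$$
The Lagrange remainder $g-\sum g(z_{ia})L_{ia}$ equals $\omega(z)$ times the divided difference of $g$ at the nodes and $z$. The derivatives of this divided difference are $O(\|g\|)$. We may subtract its Taylor polynomial of degree $2m-3$ at zero without changing $\mathcal I$. This gives
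$$\Bigl|\mathcal I(g)-\sum_{i,a}c_{ia}g(z_{ia})\Bigr|\lesssim w^{2m-1}|\omega(0)|\,\|g\|\asymp w^{F(1)}\|g\|.\tag{C.2}$$

The same annihilation property gives $c_{ia}=\mathcal I\bigl(L_{ia}(z)(z/z_{ia})^{2m-2}\bigr)$. Explicitly,
$$c_{ia}=-\frac{\omega(0)}{\omega'(z_{ia})}\Bigl(\frac{w\xi}{z_{ia}}\Bigr)^{2m-1}\sum_{j\le m}\pi_j(x)\int_{a_j}^{b_j}\frac{y^{2m-2}}{1-w\xi y/z_{ia}}\,\frac{\omega(w\xi y)}{\omega(0)}\,dy .$$
The prefactor has size
$$\Bigl|\frac{\omega(0)}{\omega'(z_{ia})}\Bigr|\Bigl(\frac w{z_{ia}}\Bigr)^{2m-1}\asymp\frac{\rho_i^{e_i}}{\delta^{e_i-1}}\Bigl(\frac w{\rho_i}\Bigr)^{2m-1}\prod_{m<l<i}\Bigl(\frac{\rho_l}{\rho_i}\Bigr)^{e_l}=\delta\,w^{F(t_i)-e_i(\lambda+t_i)}.\tag{C.3}$$
By admissibility, $c_{ia}/\delta$ and each of its derivatives in $(x,\xi)$ tend to zero uniformly. Also, $c_{ia}=0$ when $\xi=0$.

**Step 3: Cancellation by oscillation.** Fix an integer $N_0\ge F(1)$. By linear independence of monomials, there are $\zeta_{ia}\in C_c^\infty((1/4,3/4))$ with
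$$\int\zeta_{ia}(y)y^r\,dy=(a/e_i)^r,\qquad0\le r<N_0.$$
Extend them with period one. Fix a smooth $1$-periodic $V:\mathbb R\to[0,1]$ with $V(y)=y$ on $[1/4,3/4]$. Put
$$\theta_i=\sum_a\frac{c_{ia}}{\delta\,\pi_i(x)}\,\zeta_{ia},$$
and let $T_i$ be the inverse of $y\mapsto y+\theta_i(y)$.

For small $w$, the map $T_i$ is smooth in $(x,\xi,y)$, with derivatives bounded uniformly in $w$. It is the identity when $\xi=0$. If $U$ is uniform modulo one, then $T_i(U)$ has density $1+\theta_i'$ modulo one. Integration by parts and Taylor's theorem give
$$\begin{aligned}\pi_i(x)\,\mathbb E\bigl[\psi(\rho_i+\delta V(T_iU))-\psi(\rho_i+\delta V(U))\bigr]&=-\sum_ac_{ia}\int_0^1\zeta_{ia}(y)\,\psi'(\rho_i+\delta y)\,dy\\&=-\sum_ac_{ia}\psi'(z_{ia})+O(\delta^{N_0}\|\psi\|).\end{aligned}$$

Consider the following two configurations, both with weights $\pi_j(x)$:

- In configuration $0$, the values are $w\xi a_j$ for $j\le m$ and $\rho_i+\delta V(U)$ for $i>m$.
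- In configuration $1$, the values are $w\xi b_j$ for $j\le m$ and $\rho_i+\delta V(T_iU)$ for $i>m$.

Let $\bar\mu_0,\bar\mu_1$ be their mixing measures averaged over $U$. Combining the last display with (C.2) for $g=\psi'$ gives
$$\Bigl|\int\psi\,d(\bar\mu_1-\bar\mu_0)\Bigr|\lesssim w^{F(1)}\|\psi\|.\tag{C.4}$$
Take $\psi(z)=\phi(y-z)$. Then $\|\psi\|\lesssim(1+|y|)^Ne^{|y|}\phi(y)$, while $(\phi*\bar\mu_0)(y)\gtrsim e^{-|y|}\phi(y)$. Hence, uniformly in $(x,\xi)$,
$$\chi^2(\phi*\bar\mu_1,\phi*\bar\mu_0)\lesssim w^{2F(1)}.\tag{C.5}$$

**Step 4: Random Hölder experts.** Fix $\varrho\in C_c^\infty((-1,1)^d)$ with $0\le\varrho\le1$ and $\varrho=1$ on $[-1/2,1/2]^d$. Put $H_1=C_*w^{1/s}$ and $H_2=C_*\delta^{1/s}$.

Pack $Q_0$ with order $H_1^{-d}$ disjoint cubes $Q_\alpha=x_\alpha+(-H_1,H_1)^d$. Set $\xi(x)=\varrho((x-x_\alpha)/H_1)$ on $Q_\alpha$, and $\xi=0$ elsewhere. With independent uniform variables $U_{i,l}$ on $[0,1]$, define
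$$U_i(x)=\sum_{l\in\mathbb Z^d}\varrho(x/H_2-l)\,U_{i,l}.$$
At every $x$, some coefficient equals one, so $U_i(x)$ is exactly uniform modulo one. Points at sup-distance at least $2H_2$ involve disjoint sets of variables.

For a binary vector $\sigma$, use configuration $\sigma_\alpha$ on $Q_\alpha$, with $\xi=\xi(x)$ and $U=U_i(x)$ for expert $i$. Outside these cubes, use configuration $0$ with $\xi=0$. Set the other $k-K$ experts to zero.

The experts are smooth, since the two configurations agree near the boundary of each cube. For $1\le r\le\lceil s\rceil$, derivatives of order $r$ are $O(wH_1^{-r})$ for the core and $O(\delta H_2^{-r})$ for the others. The corresponding oscillations are $O(w)$ and $O(\delta)$. These constants do not depend on $C_*$ once $H_1\le1$.

The Hölder seminorms are therefore $O(C_*^{-s})$, and all derivatives of order at most $r_s$ tend to zero. For large fixed $C_*$ and small $w$, every realization belongs to $\mathcal G$.

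**Step 5: Testing one cube.** Let $\mathbb P_\sigma$ be the sample law averaged over the $U_{i,l}$. Suppose $\sigma,\sigma'$ differ only at $\alpha$. The probability that a covariate in $Q_\alpha$ lies within $2H_2$ of another covariate is $O(n^2H_1^dH_2^d)$.

Condition on a design for which this does not happen. The responses in $Q_\alpha$ are then independent of each other and of all other responses, with densities $\phi*\bar\mu_{\sigma_\alpha}$. The law of the other responses does not depend on $\sigma_\alpha$. By (C.5), Pinsker's inequality and Jensen's inequality,
$$\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma'})\lesssim n^2w^{(2+\lambda)D}+\bigl(nw^{D+2F(1)}\bigr)^{1/2}.$$
Taking $w=c_1n^{-1/\gamma}$ with small $c_1$ makes this distance at most $1/2$.

**Step 6: Summation over cubes.** We apply Assouad's argument [3]. On $Q_\alpha'=x_\alpha+[-H_1/2,H_1/2]^d$ we have $\xi=1$. Since $a_1=-1$ and $b_j\ge-1+c_0$, every realization satisfies
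$$\min\{\operatorname{dist}(-w,\mathcal A_G(x)),\,c_0w\}=c_0w\,\sigma_\alpha,\qquad x\in Q'_\alpha .$$
Let $\hat f(x)$ be the same expression computed from an estimator $\widehat{\mathcal A}(x)$. Then $|\hat f(x)-c_0w\sigma_\alpha|\le d_{\rm H}(\widehat{\mathcal A}(x),\mathcal A_G(x))$. By Step 5,
$$\mathbb E_\sigma|\hat f(x)-c_0w\sigma_\alpha|+\mathbb E_{\sigma'}|\hat f(x)-c_0w\sigma_\alpha'|\ge c_0w/2 .$$
Average over $\sigma$ and integrate over the cubes $Q'_\alpha$, whose total probability is bounded below. The Bayes risk is at least a constant times $w$. This proves the bound for $\mathcal G$.

### C.3 Unrestricted weights

Now keep $a_j,b_j$ equal to the constants of Lemma C.1, and replace $\mathcal I$ by
$$\mathcal I(g)=\omega(0)\sum_{j\le m}p_j\Bigl[\frac g\omega(w\xi b_j)-\frac g\omega(w\xi a_j)\Bigr].$$
This functional annihilates $\omega(z)z^r$ for $r\le2m-2$. With $c_{ia}=\mathcal I(L_{ia})$, the estimate (C.2) holds again, using a Taylor polynomial of degree $2m-2$. Also, $\mathcal I(1)=\sum c_{ia}$.

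We now have $c_{ia}=\mathcal I\bigl(L_{ia}(z)(z/z_{ia})^{2m-1}\bigr)$, whose prefactor is that of (C.3) divided by $z_{ia}$. Thus $c_{ia}$ and its derivatives in $\xi$ are
$$O\bigl(w^{F(t_i)-(e_i-1)(\lambda+t_i)}\bigr),$$
which tends to zero by weak admissibility. Again $c_{ia}=0$ at $\xi=0$.

Inside the cubes $Q_\alpha$, assign masses as follows:

- Configuration $0$ has core masses $p_j\omega(0)/\omega(w\xi a_j)$ and outer masses $p_i$.
- Configuration $1$ has core masses $p_j\omega(0)/\omega(w\xi b_j)$ and outer masses $p_i-\sum_ac_{ia}$.

Let $T_i$ be the quantile function of the density on $[0,1]$ proportional to $p_i-\sum_ac_{ia}\zeta_{ia}$, extended by $T_i(y+1)=T_i(y)+1$. It has the same smoothness properties as before and is the identity at $\xi=0$.

The two total masses are equal and tend to one. After normalization, all weights exceed $p_0$ for small $w$. Outside the cubes, keep the softmax weights. Applying (C.2) to $g=\psi$ gives (C.4), and hence (C.5). Steps 4–6 apply without change. ∎

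## Appendix D. Proofs for Results in Section 6

Since $\mathcal G\subset\mathcal G^+$, upper bounds for $\mathcal G^+$ and lower bounds for $\mathcal G$ apply to both classes.

### D.1 Proof of Theorem 6.1

The scheme with $m=K$ is admissible for every $\lambda$ and has $F(1)=2K-1$. Taking $\lambda$ large in Theorem 5.2 gives the lower bound. The upper bounds are parts (i) and (ii) of Theorem 4.1, since $3\cdot2^{K-1}=4K-2$ when $K=2$. ∎

### D.2 Proof of Theorem 6.2

The upper bounds are Theorem 4.1(ii). For the lower bounds, take $m=2$ and $\lambda=2^{K+2}/D$.

For $\mathcal G$, let $e_i=2^{i-2}$. The slope of $F$ just before $t_i$ is $e_i+1$, and its final slope is $2^{K-1}+1$. For $\mathcal G^+$, let $e_i=3\cdot2^{i-3}$. The corresponding slopes are $e_i$ and $3\cdot2^{K-2}$.

In both cases, the required admissibility condition holds with
$$t_i=2e_i\lambda+\sum_{2<l<i}e_lt_l .$$
These numbers are increasing and are $O_K(1/D)$, so they are below one for large $D$. Then $F(1)$ is the final slope minus $O_K(1/D)$, and $\lambda D/2\ge2F(1)$. Theorem 5.2 gives the claims. For the remaining values of $D$, enlarge $C_K$ and use $\Gamma\ge D$. ∎

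### D.3 Proof of Theorem 6.3

Put $x=(\log D)^2/K$, so that $1+\Lambda=(1-e^{-x})^{-1}$. Fix $\epsilon\in(0,1/2)$. All limits below are as $D\to\infty$, uniformly in $K$. We use the concavity inequality
$$1-e^{-ay}\ge a(1-e^{-y}),\qquad 0\le a\le1,\ y\ge0.\tag{D.1}$$

**Step 1: Upper bound in (ii).** Take $\kappa=(1-\epsilon)\log D$ in Theorem 4.1(iii). Then $(1+\kappa)e^\kappa=o(D)$, and (D.1) gives
$$\Gamma\le(1+o(1))(1-\epsilon)^{-2}D(1+\Lambda).$$

**Step 2: A scheme for the lower bound.** If $x>1/\epsilon$, then $\Lambda<\epsilon$ and the bound $\Gamma\ge D$ suffices. Assume $x\le1/\epsilon$, so that $K\ge\epsilon\log^2D\to\infty$. Set
$$\tau=(1-\epsilon)^{-4}x,\quad\lambda=\frac1{e^\tau-1},\quad q=\lfloor(1-\epsilon)K\rfloor,\quad m=K-q,\quad h=\frac{(1-\epsilon)\tau}q .$$
Then $\tau$ is bounded, $m\ge\epsilon K$ and $h\to0$.

Index the outer experts by $1,\dots,q$, and define their scales by
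$$\lambda+t_i=\lambda e^{\epsilon\tau+(i-1)h},\qquad1\le i\le q+1.$$
Thus $t_{q+1}=1$. Recursively put $A_i=F(t_i)/(\lambda+t_i)$ and, for $i\le q$, $e_i=\lceil A_i\rceil-1$. This scheme is admissible.

**Step 3: Growth of the profile.** Let $B_i$ be the slope of $F$ just before $t_i$. Since $F$ is convex and $F(0)=0$, the $A_i$ are nondecreasing. Moreover,
$$A_1=(2m-1)(1-e^{-\epsilon\tau})\ge c_\epsilon\log^2D .$$
Hence $e_i\ge(1-\epsilon)A_i$ for large $D$. It follows that
$$B_{i+1}\ge B_i+(1-\epsilon)A_i,\qquad A_{i+1}=e^{-h}A_i+(1-e^{-h})B_{i+1}\ge e^{-h}(A_i+hB_i).$$

Put $W_i=\min\{A_i,\sqrt{h/(1-\epsilon)}\,B_i\}$. The two inequalities give
$$W_{i+1}\ge e^{-h}\bigl(1+\sqrt{(1-\epsilon)h}\bigr)W_i .$$
Also $\sqrt{h/(1-\epsilon)}\,B_1\ge\epsilon\sqrt{K\tau}\ge\epsilon\log D$, so $W_1\ge1$ for large $D$. Therefore
$$\log A_{q+1}\ge-\tau+(1-o(1))(1-\epsilon)\sqrt{q\tau}=(1-o(1))(1-\epsilon)^{-1/2}\log D .$$
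For large $D$, this yields $F(1)=(1+\lambda)A_{q+1}\ge\lambda D$.

Theorem 5.2 now gives $\Gamma\ge D(1+\lambda/2)$. By (D.1), $1+\lambda\ge(1-\epsilon)^4(1+\Lambda)$, and so
$$\Gamma\ge(1-\epsilon)^4D(1+\Lambda/2).$$
Since $\epsilon$ is arbitrary, (ii) follows.

**Step 4: Parts (i) and (iii).** Part (iii) follows from (ii), because $\Lambda\to0$ exactly when $x\to\infty$. Since $1+\Lambda\asymp1+1/x$, part (ii) also gives (i) for all $D$ above a universal constant $D_0$. For $D\le D_0$, Theorem 6.1 gives $\Gamma\ge4K-2$, and Theorem 4.1(iii) with $\kappa=1$ gives $\Gamma\le2K(D_0+12e)$. This proves (i). ∎
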